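# The Noise Tolerance of Hard-Label Self-Distillation in the Gaussian Mixture Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Self-distillation (SD) retrains a model on its own predictions, and its gains under label noise have been attributed mainly to hard pseudo-labels. We ask how much noise hard labels can remove from a dataset of a given size. We study multi-stage logistic SD on a balanced Gaussian mixture, with sample size proportional to the dimension. We prove that above a data-to-dimension ratio that does not depend on the noise, every noise rate below 1/2 can be removed: the excess error reaches the same order as with clean labels. Only the ridge penalty is tuned. It can be chosen without clean labels, by keeping at each stage the student with the *most* training points near its decision boundary. For overlapping clusters, fixing the bias at a small nonzero value brings the required ratio within an absolute constant factor of the information-theoretic threshold.

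## 1 Introduction

In knowledge distillation [1], a student is fitted to the outputs of a teacher. Self-distillation (SD) [2] uses the same model class and the same data for both, and can be repeated over many stages. Its benefit may come from the *dark knowledge* in soft labels, or from denoising, which hard labels can also provide.

Takanami, Takahashi and Sakata [3] compared these explanations in a Gaussian mixture with data-to-dimension ratio $\alpha$, cluster variance $\Delta$ and label noise rate $\theta$. Their replica analysis shows that hard labels capture most of the gain of one optimally tuned stage. Their many-stage results, however, concern a linear model with soft labels. That model beats random guessing for every $\theta<1/2$ once $\alpha>\Delta^2$.

This suggests a question. **At a fixed $\alpha$, can tuned SD remove arbitrarily heavy label noise using hard labels alone?**

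There is a reason for doubt. Each training point helps to fit the teacher that relabels it, and its own label pushes it away from the decision boundary by about $1/\alpha$. As $\theta\to1/2$, the signal becomes much smaller than this push. Soft labels still transmit such a signal. Hard labels respond to it only through points lying almost exactly on the boundary, and retraining tends to deplete those points.

We show that the answer is nevertheless yes. Our contributions are the following.

1. We derive a rigorous single-sample description of hard-label logistic SD under strong regularization, for any fixed number of stages (Section 4).
2. For $\alpha\ge\alpha_0(\Delta)$ and **every** $\theta<1/2$, a simple rule for the ridge penalty gives excess error $O(1/\alpha)$. The number of stages grows only logarithmically in $1/(1-2\theta)$, and no early stopping is needed (Section 5).
3. For $\Delta\ge1$, with the bias fixed at a small nonzero value, hard labels tolerate every $\theta<1/2$ once $\alpha$ exceeds an absolute multiple of $\Delta^2$. No method can do so below $\Delta^2$ (Section 6).

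## 2 Related Work

**Retraining with hard labels.** Das et al. [4] proved that one round of hard-label retraining helps on a separable mixture. Their bound requires $\alpha$ to be at least of order $1/(1-2\theta)$. Lu and Zhou [5] analyzed Lloyd's algorithm, which is hard-label retraining of the averaging estimator. They require the initial error to stay below $1/2$ by a margin set by the signal-to-noise ratio. Neither guarantee covers $\theta\to1/2$ at fixed $(\alpha,\Delta)$.

Other analyses remove the influence of a sample on its own pseudo-label, through fresh data at each round [6] or through Onsager corrections to the algorithm [7]. Lederman et al. [8] showed that this influence can trap Lloyd's algorithm in very high dimension. We keep it: every stage is ordinary logistic regression on the same data. Our use of the penalty is analogous to dithering in quantization [9].

**Rigorous asymptotics for multi-stage learning.** Section 4 uses the Gaussian conditioning method of [10, 11], in a form equivalent to that of [12]. Celentano et al. [13] extended state evolution to iterated convex problems, also using a Hilbert space formulation. Cui and Lu [14] treated two-stage risk minimization on mixtures. These works provide limiting equations. Our main task is to control their solution uniformly in the number of stages, for discontinuous pseudo-labels.

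## 3 Notations and Problem Setup

### 3.1 Data with noisy labels

We use the balanced model of [3], with labels in $\{\pm1\}$ and inputs divided by $\sqrt\Delta$:
$$x_\mu=\gamma y_\mu u+z_\mu,\qquad \gamma=\Delta^{-1/2},\qquad \mu=1,\dots,M.$$
Here $u\in\mathbb R^N$ is a unit vector, the $y_\mu$ are fair signs, and $z_\mu\sim\mathcal N(0,I_N)$, all independent. The observed label $s_{0,\mu}$ is $y_\mu$, flipped independently with probability $\theta$. Put $\varepsilon=1-2\theta$. Limits are taken as $N,M\to\infty$ with $M/N\to\alpha$, at fixed $\theta$ and a fixed number of stages.

### 3.2 Hard-label self-distillation

At stage $t\ge0$, the pair $(W_t,B_t)$ minimizes
$$\frac1M\sum_\mu\Big[\log\cosh(x_\mu\cdot W+B)-s_{t,\mu}(x_\mu\cdot W+B)\Big]+\frac{\lambda_t}{2}\|W\|^2, \tag{1}$$
and the next labels are $s_{t+1,\mu}=\operatorname{sign}(x_\mu\cdot W_t+B_t)$. This is the logistic $t$-SD model of [3] at infinite inverse temperature. The penalty there equals $\alpha\Delta\lambda_t/4$. We call $(x_\mu\cdot W_t+B_t)/\|W_t\|$ the *score* of sample $\mu$.

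### 3.3 Error measures

Let $\mathcal E^t$ be the test error of stage $t$ against the true label, given the training set. Let $\mathcal E^{*t}_{\rm Hard}$ be the infimum of its mean over deterministic $\lambda_0,\dots,\lambda_t$. Write $\phi$ and $H$ for the standard normal density and upper tail.

With $u$ known, the best error is $H(\gamma)$. With $u$ uniformly random and all labels clean, it is [15]
$$H\Big(\gamma\sqrt{\alpha/(\alpha+\Delta)}\Big)=H(\gamma)+\Theta(1/\alpha). \tag{2}$$

## 4 Precise characterization of hard-label self-distillation

**Proposition 4.1 (Single-sample dynamics).** Let $\alpha\ge4$, and fix a schedule with $\lambda_t\ge4(\gamma+2)^2$. In probability,
$$B_t\to0,\qquad \|W_t\|\to r_t>0,\qquad u\cdot W_t/\|W_t\|\to m_t.$$
The joint empirical law of labels and scores converges to the law of the solution of
$$
\begin{aligned}
h_t&=\gamma m_ty+\xi_t+O_t, & O_t&=\sum_{j<t}A_{tj}O_j+\frac{c_t}{\alpha d_t},\\
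c_t&=s_t-\tanh(r_th_t), & s_{t+1}&=\operatorname{sign}h_t .
\end{aligned}\tag{3}
$$
Here $\xi$ is a nondegenerate centered Gaussian sequence with unit variances, independent of $(y,s_0)$. The constants $d_t>0$ and $A_{tj}$ satisfy
$$m_t=\sum_{j<t}A_{tj}m_j+\frac{\gamma}{d_t}\mathbb E[yc_t],\qquad
A_{tj}=\frac1{d_t}\frac{d}{d\zeta}\,\mathbb E\,c_t(\xi+\zeta e_j)\Big|_{\zeta=0}. \tag{4}$$

The proof is in Appendix A. These are the replica equations of [3] in a different parametrization. The score $h_t$ consists of a signal, a Gaussian noise, and the reaction $O_t$ of the classifier to the sample's own labels.

The coefficient $A_{t,t-1}$ is essentially the density of $h_{t-1}$ at zero, divided by $\phi(0)$. The fate of a weak signal therefore depends on whether the decision boundary stays populated.

## 5 The role of regularization under extreme noise

**A tuning rule that needs no clean labels.** Set
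$$\nu=\alpha^{-1/200},\qquad \Lambda=\nu^{-2},\qquad \omega=\nu/\alpha,\qquad \mathcal L=[\Lambda,2\Lambda]\cap\alpha^{-2}\mathbb Z .$$

> At each stage, fit (1) for every $\lambda\in\mathcal L$. Keep a student with the largest number of scores in $[-\omega,\omega]$.

The rule uses neither $\theta$ nor $\Delta$.

**Theorem 5.1 (Hard labels tolerate every noise rate).** For each $\Delta>0$ there are $\alpha_0$ and $C$, depending only on $\Delta$, with the following property. Let $\alpha\ge\alpha_0$, let $\theta\in[0,1/2)$, and fix
$$t\ge C\log\frac1{1-2\theta}+C\log^6\alpha .$$
Under the rule above, with probability tending to one,
$$\mathcal E^t\le H(\gamma)+C/\alpha .$$
Moreover, $\limsup_{N\to\infty}\mathcal E^{*t}_{\rm Hard}\le H(\gamma)+C/\alpha$.

The proof is in Appendices B and C. By (2), the order $1/\alpha$ cannot be improved even with clean labels. Heavier noise costs additional stages, but no additional samples.

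**Why the rule works.** One usually prefers a boundary that passes through few points. Here the opposite preference is useful, for three reasons.

First, a single student can empty the slab of width $1/\alpha$ around its boundary, since the slab holds only $O(N)$ points. As $\lambda$ varies, however, the students trace a curve that is much longer than $1/\alpha$ and nearly low-dimensional. Their slabs cannot all be depleted.

Second, a populated boundary produces label changes that cannot be predicted from earlier stages. These create new Gaussian noise, which smooths the next score distribution.

Third, the reaction of a sample to its recent labels is positive, so it reinforces the signal. The reaction to old labels may have either sign, but it dates from stages when the signal was exponentially smaller.

## 6 The benefit of a slightly wrong bias

Bias fixing was proposed in [3] for imbalanced data. It also helps in the balanced case, where the correct bias is zero. If $B$ is fixed at a small positive value in (1), then $\lambda_t$ controls the offset $B/\|W_t\|$. The boundary can then move by a distance of order one.

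**Theorem 6.1 (Order-optimal threshold).** There is an absolute constant $C$ with the following property. Let $\Delta\ge1$, $\alpha>C^2\Delta^2$ and $\theta<1/2$. There is a $t$ such that, for every sufficiently small fixed bias $B>0$, some deterministic schedule $\lambda_0,\dots,\lambda_t$ gives
$$\mathcal E^t\le H\Big(\gamma\sqrt{1-C\Delta/\sqrt\alpha}\Big)$$
with probability tending to one.

The proof is in Appendix D. The bound is below $1/2$ and does not depend on $\theta$.

**Comparison with the information-theoretic limit.** Noisy labels can be simulated by revealing each true label with probability $\varepsilon$ and replacing the others by fair signs. With labels revealed in this way and $u$ uniform, the Bayes error is $H(\sqrt{q/\Delta})$, where [15]
$$\frac q{1-q}=\frac\alpha\Delta\Big[\varepsilon+(1-\varepsilon)\,\mathbb E\tanh\big(q/\Delta+\sqrt{q/\Delta}\,Z\big)\Big],\qquad Z\sim\mathcal N(0,1).$$
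The expectation is at most $q/\Delta$. For $\alpha<\Delta^2$ this gives $q\le\alpha\Delta\varepsilon/(\Delta^2-\alpha)$, so every method approaches random guessing as $\theta\to1/2$. Thus giving up dark knowledge raises the threshold by at most a constant factor.

## 7 Conclusion

Multi-stage SD does not need dark knowledge to remove label noise, however close the noise rate is to $1/2$. It is enough to retune the regularization so that the decision boundary stays populated. This extends the main finding of [3] to many stages and extreme noise, and identifies a second role for the ridge penalty besides controlling overfitting.

**Limitations:** We treat balanced isotropic mixtures, with $N\to\infty$ taken first. The constant $\alpha_0$ given by the proof is very large, and the exponents in the rule were chosen for the analysis rather than for practice. We do not determine the best constant in Theorem 6.1.

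## A The limit model

Put $\eta=\alpha^{-1/2}$ and $L=\log\alpha$. Constants $C,c>0$ depend only on $\Delta$, never on $\theta$ or on the stage. From Section A.3 through Appendix C, $\alpha$ is sufficiently large in terms of $\Delta$.

### A.1 Passing to the limit

Let $\Omega$ carry $(y,s_0)$ and an independent sequence of i.i.d. standard Gaussians. Let $\mathcal H=\mathbb Ru\oplus L^2(\Omega)$, and let $J$ be the projection onto the second summand. Let $G:\mathcal H\to L^2(\Omega)$ map an orthonormal basis to the Gaussian sequence. Define
$$X_0w=\gamma\langle u,w\rangle y+Gw,\qquad X=X_0+\eta J .$$
The adjoint is
$$X^*c=\gamma\,\mathbb E[yc]\,u+G^*c+\eta J^*c .$$

Let $\mathsf X$ be the data matrix. Give $\mathbb R^M$ the inner product normalized by $1/M$, so that $\mathsf X^*=\mathsf X^\top/M$. Both $X$ and, with probability tending to one, $\mathsf X$ have norm at most $\gamma+2$.

**Lemma A.1.** Start from $u,y,s_0$ and apply finitely many of the following operations: $X$, $X^*$, linear combinations, and Lipschitz functions of sample variables. Perform the same operations with $\mathsf X$. Then inner products of weight vectors, and joint empirical laws of sample vectors in Wasserstein-2 distance, converge in probability to their counterparts for $X$.

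*Proof.* Write $\mathsf X=\gamma yu^\top+\mathsf Z$. The first term involves only inner products. By Gram–Schmidt, we may assume that $\mathsf Z$ acts on orthonormal vectors $v_k$, and $\mathsf Z^*$ on orthonormal vectors $e_k$. A residual of vanishing norm can be dropped, since $\mathsf Z$ is bounded.

Given the earlier products, $\mathsf Z$ remains standard Gaussian between the orthogonal complements of the earlier vectors. Hence, up to errors of norm $o(1)$,
$$\mathsf Zv_k=g_k+\eta\sum_j\langle f_j,v_k\rangle e_j,\qquad 
\mathsf Z^*e_k=\eta f_k+\sum_j\langle g_j,e_k\rangle v_j .$$
The sums run over earlier products. The vectors $g_k\sim\mathcal N(0,I_M)$ and $f_k\sim\mathcal N(0,I_N/N)$ are independent of the past.

By induction, each weight vector is asymptotically a fixed linear combination of the asymptotically orthonormal vectors $u,f_1,f_2,\dots$. Each sample vector is asymptotically a fixed Lipschitz function of the i.i.d. rows of $(y,s_0,g_1,g_2,\dots)$. The law of large numbers gives convergence. The operator $G+\eta J$ obeys the same two formulas exactly, with $g_k=Gv_k$ and $f_k=J^*e_k$, so the limits agree. ∎

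By boundedness and a diagonal argument, norm limits of such outputs also have finite-size versions for which the conclusion holds. This includes bounded functions of sample variables that are almost surely continuous. Let $\mathcal H_0\subset\mathcal H$ be the closed subspace of weight vectors obtained in this way.

### A.2 Proof of Proposition 4.1

In the limit model, define $W_t$ by
$$\lambda_tW_t=X^*c_t,\qquad c_t=s_t-\tanh XW_t. \tag{5}$$
Since $\lambda_t>\|X\|^2$, the solution is the limit of a contractive iteration. Put
$$r_t=\|W_t\|,\quad w_t=W_t/r_t,\quad m_t=\langle u,w_t\rangle,\quad h_t=Xw_t,\quad \xi_t=Gw_t,\quad O_t=\eta Jw_t .$$
Let $V_t=\operatorname{span}(w_0,\dots,w_t)$ and $\sigma_t=\operatorname{dist}(w_t,V_{t-1})$. Let $\mathcal F_t$ be generated by $y,s_0,\xi_0,\dots,\xi_t$, and write $Q_tY=Y-\mathbb E[Y\mid\mathcal F_t]$.

We prove by induction that $W_t\notin V_{t-1}$, that $h_t$ is $\mathcal F_t$-measurable, and that (3) holds. Note that (3) implies $JV_t=\operatorname{span}(c_0,\dots,c_t)$.

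**Nondegeneracy.** At $t=0$ we have $X^*s_0=\gamma\varepsilon u+\eta J^*s_0\ne0$. Suppose $t\ge1$ and $W_t\in V_{t-1}$. Then $c_t$ is $\mathcal F_{t-1}$-measurable, so $G^*c_t\in V_{t-1}$. Applying $J$ to (5) gives $c_t\in JV_{t-1}$. Given $\mathcal F_{t-2}$, the variable $s_t=c_t+\tanh XW_t$ is then continuous in $\xi_{t-1}$. But $s_t=\operatorname{sign}h_{t-1}$ has a jump, a contradiction.

**The recursion.** Write $G^*c_t=\sum_{j\le t}\Gamma_{tj}w_j+v$ with $v\perp V_t$. If $v'\perp V_j$, then $Gv'$ is independent of $\mathcal F_j$. Since $\tanh$ is 1-Lipschitz, it follows that
$$|\Gamma_{tt}|\sigma_t\le\|Q_{t-1}c_t\|\le r_t\|Q_{t-1}h_t\|\le2r_t\sigma_t,\qquad 
\|v\|\le\|Q_tc_t\|\le r_t\|Q_tO_t\| .$$
Set $d_t=\lambda_tr_t-\Gamma_{tt}\ge(\lambda_t-2)r_t$. Applying $\eta Q_tJ$ to (5) gives
$$d_tQ_tO_t=\eta Q_tJv+\eta^2Q_tc_t .$$
The right side has norm at most $2r_t\|Q_tO_t\|$. Hence $Q_tO_t=0$ and $v=0$.

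Put $A_{tj}=\Gamma_{tj}/d_t$ for $j<t$. Applying $\eta J$ and $\langle u,\cdot\rangle$ to (5) gives (3) and the first part of (4). The second part follows by differentiating the Gaussian density of $\xi$. We also obtain
$$d_t=(1+O(1/\lambda_t))\|X^*s_t\|,\qquad r_t/d_t\le2/\lambda_t. \tag{6}$$

Define
$$\tilde h_t=h_t+\frac{\tanh(r_th_t)}{\alpha d_t}.$$
This is an odd function of $h_t$ with slope in $[1,1+1/\alpha]$. By (3),
$$\tilde h_t=\bar h_t+\sigma_tZ_t, \tag{7}$$
where $\bar h_t$ is $\mathcal F_{t-1}$-measurable and $Z_t$ is a standard Gaussian independent of $\mathcal F_{t-1}$. In particular $h_t$ has a density, so Lemma A.1 extends through the sign function.

**The bias.** System (3) is odd in $(y,s_0,\xi)$, whose law is symmetric. Thus $\mathbb Ec_t=0$, and the finite-size version of $(W_t,0)$ has gradient $o(1)$ in (1). The Hessian of (1) in a direction $(V,b)$ is at least
$$(\lambda_t-\|\mathsf X\|^2)\|V\|^2+\frac{b^2}{2M}\sum_\mu\operatorname{sech}^2(x_\mu\cdot W+B).$$
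This is uniformly positive definite on bounded sets. The true minimizer is therefore within $o(1)$ of that version. ∎

### A.3 Estimates uniform over all classifiers

**Lemma A.2.**

(i) Let nonzero $w_1,\dots,w_n\in\mathcal H_0$ span a space of dimension $d$. Let $E$ be an event determined by $y$ and by whether each $Xw_j$ lies in a given interval. Let $E_0$ be the same event for $X_0$. Then
$$\big|\sqrt{\mathbb P(E)}-\sqrt{\mathbb P(E_0)}\big|\le C\sqrt{d\log(n\alpha)/\alpha}.$$

(ii) Let $w\in\mathcal H_0$ be a unit vector, $m=\langle u,w\rangle$, and $\mathbb P(Xw=-b)=0$. For all $\alpha\ge4$, with an absolute constant $C$,
$$\|X^*\operatorname{sign}(Xw+b)-a_1w-a_2\gamma^2mu\|\le C(1+\gamma)\eta,$$
where $a_1=\phi(b+\gamma m)+\phi(b-\gamma m)$ and $a_2=\int_{-1}^1\phi(b+\gamma mx)\,dx$.

(iii) Let $\varrho_j=(10+j)/(20\Lambda)$ and $\psi_j(x)=\tanh(\varrho_jx)-\tanh(\varrho_0x)$. Every unit vector $w\in\mathcal H_0$ satisfies
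$$\max_{j=1,2,3}\operatorname{dist}\big(X^*\psi_j(Xw),\mathbb Rw\big)\ge\alpha^{-0.84}.$$

*Proof.* We prove each bound uniformly at finite size and then apply Lemma A.1.

(i) We use the relative VC inequality [16, Theorem 5.1]. For a class with growth function $S$, with probability at least $1-2/M$, the square roots of empirical and true probabilities differ by at most $2\sqrt{\log(4M\,S(2M))/M}$.

Express the $w_j$ in a basis of their span. Keep the coefficients fixed and let the basis vary in $\mathbb R^{dN}$. On $2M$ points, membership in the event is determined by $4Mn$ hyperplanes in $\mathbb R^{dN}$, so $S(2M)\le(Cn\alpha)^{dN}$. To pass to the limit, apply the bound to the interior and the closure of the event. These have the same probability under $X_0$.

(ii) The subtracted vector is the population mean of $x\operatorname{sign}(x\cdot w+b)$. By symmetrization it suffices to bound
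$$\sup_{w,\ \|v\|=1}\frac1M\sum_\mu\epsilon_\mu(x_\mu\cdot v)\operatorname{sign}(x_\mu\cdot w+b),$$
where the $\epsilon_\mu$ are independent fair signs. Fix $v$ and the data. Halfspaces have $\tau$-covering numbers at most $(2/\tau)^{CN}$ in $L^2$ of any probability measure [17, Theorem 8.3.18]. Use weights proportional to $(x_\mu\cdot v)^2$. Dudley's inequality [17, Theorem 8.1.6] bounds the supremum over $w$ by $C\|\mathsf X\|(\sqrt N+z)/\sqrt M$, except with probability $Ce^{-z^2}$. A union bound over a $\frac12$-net of $5^N$ vectors $v$ finishes the proof.

(iii) Expand $\tanh$ to fifth order, with remainder $O(|x|^7)$. The matrix $\big((\Lambda\varrho_j)^i-(\Lambda\varrho_0)^i\big)$, for $i=1,3,5$ and $j=1,2,3$, is fixed and invertible by the generalized Vandermonde determinant. Hence the population Gram matrix of the $\psi_j(x\cdot w)$ is at least $c\Lambda^{-10}I$, uniformly in unit $w$.

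Put $a=\alpha^{-0.84}$ and take an $a$-net of the sphere with at most $(3/a)^N$ points. By Hoeffding's inequality, the empirical Gram matrix $\Sigma$ satisfies $\Sigma\succeq c\Lambda^{-10}I$ at a given point, except with probability $Ce^{-cN\alpha^{0.8}}$. It therefore does so on the whole net.

Fix a net point $w$ and condition on $y$ and $\mathsf Zw$. In $N-2$ directions orthogonal to $u$ and $w$, the vectors $\mathsf X^*\psi_j(\mathsf Xw)$ have independent coordinate triples with law $\mathcal N(0,\Sigma/M)$. Bounding their density by its maximum, all three distances are at most $Ca$ with probability at most
$$(Ca\sqrt\alpha\,\Lambda^5)^{3(N-2)}=(C\alpha^{-0.87})^{N-2}.$$
This beats the size of the net. The distances are $C$-Lipschitz in $w$, which extends the bound to the sphere. ∎

### A.4 Comparison with the population student

Let $\mathcal R(W)=X^*\tanh XW-X_0^*\tanh X_0W$. By Gaussian integration by parts and the mean value theorem, (5) takes the form
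$$(\lambda+\vartheta)W+\vartheta'\gamma^2\langle u,W\rangle u=X^*s-\mathcal R(W),\qquad \vartheta,\vartheta'\in[0,1]. \tag{8}$$
We claim that $\mathcal R$, which vanishes at $0$, is $C\eta$-Lipschitz on $\|W\|\le C/\Lambda$.

Indeed, for $V=W-W'$,
$$\mathcal R(W)-\mathcal R(W')=\eta J^*(\tanh XW-\tanh XW')+X_0^*Y,$$
where $Y=\tanh XW-\tanh XW'-\tanh X_0W+\tanh X_0W'$. Since $0\le\tanh'\le1$ and $|\tanh''|\le1$,
$$|Y|\le\eta|JV|+|X_0V|\min(1,\eta|JW'|).$$
Truncating the sub-Gaussian variable $X_0V$ at $C\sqrt L\|V\|$ gives $\|Y\|\le C\eta(1+\sqrt L\|W'\|)\|V\|$, which proves the claim.

## B Keeping the decision boundary populated

In this appendix and the next, fix a *greedy* schedule: each $\lambda_t$ maximizes $\mathbb P(|h_t|\le\omega)$ over $\mathcal L$, given the earlier choices. Let $p_t$ be the density of $\tilde h_t$, and set
$$\sigma_*=\frac1{\alpha L},\qquad T=\inf\{t:|m_t|>\eta L\}.$$
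Call stage $t$ *regular* if $\sigma_t\ge\sigma_*$ and $p_t(0)\ge(1-\sqrt\nu)\phi(0)$. We show that every stage before $T$ is regular.

**Lemma B.1.** Suppose $\sigma_t\ge\sigma_*$. Given either value of $y$, the densities of $h_t$ and $\tilde h_t$ are at most $K=CL^2$. The latter is $K/\sigma_*$-Lipschitz and equals $p_t(0)$ at zero.

*Proof.* By Lemma A.2(i), $\tilde h_t$ lies in any interval of length $3\sigma_t$ with probability at most $C(\sigma_t+L/\alpha)\le CL^2\sigma_t$. Since $\mathbb P(|Z_t|\le1)>1/2$, the same bound holds for $\bar h_t$ on intervals of length $\sigma_t$. Sum the Gaussian kernel in (7), and its derivative, over such intervals. The last claim follows from symmetry. ∎

**Lemma B.2.** If stage $t$ is regular, then $\sigma_{t+1}\ge\sigma_*$.

*Proof.* Let $\ell=3\sqrt L$ and
$$E=\{|\bar h_t|\le\ell\sigma_t,\ |\tilde h_t|\le\sigma_t/\ell\}.$$
When $|\bar h_t|\le\ell\sigma_t$, the conditional density of $\tilde h_t$ varies by a bounded factor on $[-\sigma_t/\ell,\sigma_t/\ell]$. Therefore
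$$\mathbb P(E)\ge\frac c\ell\big(\sigma_tp_t(0)-\phi(\ell)\big)\ge\frac{c}{\alpha L^{3/2}} .$$

Given $\mathcal F_{t-1}$, any $Y\in JV_t$ has the form $a+b\tanh(r_th_t)$. Its slope in $\tilde h_t$ varies by a factor of at most two on this interval. Rescale the interval to $[-1,1]$. Then either $|Y'|\ge1$ throughout, so $Y$ is not close to a constant on $[0,1]$, or $Y$ is 2-Lipschitz and cannot follow the jump of the sign function. In both cases,
$$\|(s_{t+1}-Y)1_E\|\ge c\sqrt{\mathbb P(E)} .$$

On the other hand,
$$\|h_{t+1}1_E\|\le C\sqrt{L\,\mathbb P(E)}+2\eta\le CL\sqrt{\mathbb P(E)},$$
and $r_{t+1}\le C/\Lambda$. Hence $\operatorname{dist}(c_{t+1},JV_t)\ge c\sqrt{\mathbb P(E)}$. By (3),
$$\sigma_{t+1}\ge\operatorname{dist}(Jw_{t+1},JV_t)\ge c\eta\sqrt{\mathbb P(E)}\ge\frac c{\alpha L^{3/4}}\ge\sigma_* .\qquad∎$$

**Lemma B.3.** If $1\le t\le T$, then $d_t=2\phi(0)+O(1/\Lambda)$ and
$$\mathbb P(|h_t|\le\omega)\ge2\omega\phi(0)(1-C\nu).$$

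*Proof.* Put $f=X^*s_t$. Lemma A.2(ii) gives $\|f\|=2\phi(0)+O(\eta L)$ and $|\langle u,f\rangle|\le C\eta L$. The first claim follows from (6).

For $\lambda\in[\Lambda,2\Lambda]$, let $W(\lambda)$ be the student and $w(\lambda)$ its direction. By (5), $\|\lambda W(\lambda)-f\|\le C/\Lambda$. Thus all directions lie within $C/\Lambda$ of $f/\|f\|$, and $\|W(\lambda)\|$ takes each of the values $\varrho_0,\dots,\varrho_3$. Strong convexity gives $\|W(\lambda)-W(\lambda')\|\le|\lambda-\lambda'|\,\|W(\lambda')\|/\lambda$, so $w(\lambda)$ is 1-Lipschitz.

*The curve is long.* Let $D=\alpha^{-0.85}$, and suppose $\|w(\lambda)-w(\Lambda)\|<D$ for all $\lambda$. By (5), each vector $f-X^*\tanh(\varrho_jXw(\Lambda))$ is then within $CD$ of $\mathbb Rw(\Lambda)$. Taking differences contradicts Lemma A.2(iii). By continuity and rounding to the grid, there are $n=\lceil\alpha^{0.05}\rceil$ values in $\mathcal L$ whose directions $v_1,\dots,v_n$ are pairwise at least $D/(2n)$ apart.

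*The curve is nearly low-dimensional.* Put $\varrho=1/(\lambda+\vartheta)$. Equation (8) gives
$$|\langle u,w(\lambda)\rangle|\le C\eta L,\qquad\|W(\lambda)-\varrho f\|\le C\eta L/\Lambda^2 .$$
Replace $\mathcal R(W)$ by $\mathcal R(\varrho f)$ in (8), and note that $X_0^*\tanh(\varrho X_0f)\in\operatorname{span}(u,f)$. It follows that $w(\lambda)$ lies within $C\eta^2L/\Lambda^2=CL\nu^3\omega$ of
$$\operatorname{span}\big(u,\ f,\ X^*\tanh(\varrho Xf)\big).$$

Let $\bar\varrho=3/(4\Lambda)$, so that $|\varrho-\bar\varrho|\le\bar\varrho/2$. For every real $x$, the function $z\mapsto\tanh(zx)$ is analytic and bounded by 2 on $|z-\bar\varrho|\le\bar\varrho/\sqrt2$, because $|\arg z|\le\pi/4$ there. Its Taylor polynomial of degree $CL$ therefore has error at most $\alpha^{-2}$ at $\varrho$, uniformly in $x$.

Consequently $v_j=v_j'+v_j''$, where all $v_j'$ lie in one subspace of $\mathcal H_0$ of dimension at most $CL$, and $\|v_j''\|\le CL\nu^3\omega$. A Gaussian tail bound for $X_0v_j''$ and Markov's inequality for $\eta Jv''_j$ give
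$$\mathbb P(|Xv_j''|>\nu\omega)\le CL^2\nu^4/\alpha\le\nu\omega. \tag{9}$$

*Some slab is populated.* Each event $\{|X_0v_j'|\le(1-\nu)\omega\}$ has probability at least $2\omega\phi(0)(1-C\nu)$. Any two intersect with probability at most $C\omega^2n/D$. Since $n^2\omega/D\le C\alpha^{-0.055}$, their union has probability at least $2n\omega\phi(0)(1-C\nu)$.

By Lemma A.2(i), replacing $X_0$ by $X$ causes a relative error of at most $CL/\sqrt{\alpha n\omega}\le\nu$. One of the $n$ events for $X$ thus has probability at least $2\omega\phi(0)(1-C\nu)$. Now use (9) and the greedy choice. ∎

**Corollary B.4.** Every stage $t<T$ is regular.

*Proof.* At $t=0$ we have $\sigma_0=1$ and $d_0\ge\eta/2$. Thus $|\bar h_0|=|\gamma m_0y+s_0/(\alpha d_0)|\le C\eta L$, which suffices. For later stages, Lemma B.2 gives $\sigma_t\ge\sigma_*$ by induction. Lemmas B.1 and B.3 then give
$$p_t(0)\ge\phi(0)-C\nu-CK\omega/\sigma_*\ge\phi(0)-CL^3\nu\ge(1-\sqrt\nu)\phi(0).\qquad∎$$

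## C Growth of the signal

### C.1 Positivity of the recent response

Indices in Sections C.1 and C.2 are at most $T$. By Lemma B.3, $1/2\le d_t\le1$ for $1\le t\le T$.

Consider two solutions of (3) with the same coefficients, whose inputs $\gamma m_ty+\xi_t$ differ by $z_t$. Denote differences by $\delta$. Write $\delta\tanh(r_th_t)/d_t=\Theta_t\,\delta h_t$, where $0\le\Theta_t\le2/\Lambda$ by (6). Regard $\Theta$ as a random diagonal matrix and $A$ as strictly lower triangular. Then
$$\delta h=z+\alpha^{-1}R\,(\delta s/d-\Theta z),\qquad R=(I-A+\Theta/\alpha)^{-1}. \tag{10}$$

Matrix inequalities, absolute values and negative parts $A^-$ are entrywise. Let $P=(I-|A|)^{-1}$. Expanding the inverses as sums over increasing paths gives
$$|R|\le P,\qquad P_{ti}P_{ij}\le P_{tj}. \tag{11}$$
Let $U_{tj}=1_{\{j\le t\}}$, let $F=(CK/\alpha)PUP$ with $C$ sufficiently large, and let $k=\lfloor\nu^{-1/2}\rfloor$.

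**Lemma C.1.** For $j<t\le T$,
$$|A_{tj}|\le4K+F_{tj},\qquad A_{t,t-1}\ge1-C\sqrt\nu .$$
If also $t-j\le k$, then $A^-_{tj}\le F_{tj}$, and $R_{tj}\ge P_{tj}/2>0$ for every $\Theta$.

*Proof.* Take $z=\zeta e_j$ with $\zeta>0$, and $\delta s_0=0$. The labels first disagree at time $j+1$ when $-\zeta<\tilde h_j<0$. This has probability at most $K\zeta$, and then $\delta s_{j+1}=2$.

By (10), a first disagreement at a later time $i+1$ requires $|h_i|\le\zeta P_{ij}/\alpha$. This has probability at most $2K\zeta P_{ij}/\alpha$. Hence
$$\mathbb E|\delta s_t|\le\zeta\Big(2K+\frac{4K}\alpha\sum_{j<i<t}P_{ij}\Big),\qquad \mathbb E|\delta h_t|\le\zeta F_{tj}/2,$$
where the second bound follows from the first and (10). Letting $\zeta\to0$ in (4) proves the bound on $|A_{tj}|$.

For $j=t-1$, the same computation gives
$$|A_{t,t-1}-2p_{t-1}(0)/d_t|\le CK(1+|A_{t,t-1}|)/\alpha.$$
Regularity and Lemma B.3 now yield $A_{t,t-1}\ge1-C\sqrt\nu$. In particular $P_{ij}\ge c$ for $0\le i-j\le k$. By (11),
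$$F_{tj}\le CKk^2P_{tj}/\alpha\qquad(t-j\le k). \tag{12}$$

We prove the remaining claims by induction on the lag $t-j$. At lag zero, $R_{tt}\ge1/2$. Suppose the first disagreement occurs at time $j+1$. For $j<i<t$, if $\delta s_l\ge0$ for all $l\le i$, then (10) and the induction hypothesis give
$$\delta h_i\ge\alpha^{-1}(P_{i,j+1}-\zeta P_{ij})>0$$
for small $\zeta$. Thus $\delta s_{i+1}\ge0$, and finally $\delta s_t\ge0$. Only later first disagreements and the $\tanh$ term can contribute negatively to (4). Therefore $A^-_{tj}\le F_{tj}$.

The resolvent identity gives $|P-R|\le P(2A^-+I/\alpha)P$. By (11) and (12), the $(t,j)$ entry of the right side is at most $CKk^4P_{tj}/\alpha\le P_{tj}/2$. This closes the induction. ∎

### C.2 Escape from a weak signal

Now couple the solutions with $y=+1$ and $y=-1$ through the same $\xi$. Let their initial labels agree, except on an event of probability $\varepsilon$ where $\delta s_0=2$. Then $z=2\gamma m$, and (4) reads
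$$m_t=\sum_{j<t}A_{tj}m_j+\frac\gamma{2d_t}\mathbb E\,\delta s_t-\frac\gamma2\mathbb E[\Theta_t\delta h_t]. \tag{13}$$
At $t=0$, equations (10) and (13) give $|m_0-\gamma\varepsilon/d_0|\le C(|m_0|+\varepsilon/d_0)/\Lambda$. Hence
$$m_0\ge\frac{\gamma\varepsilon}{2d_0}\ge\frac{\gamma\varepsilon}{4(\eta+\gamma\varepsilon)}. \tag{14}$$
Thus $m_0\ge c\varepsilon$. If $T\ge1$, then also $\varepsilon\le C\eta m_0$.

**Lemma C.2.** For $1\le t\le T$ we have $m_t\ge(1+L^{-5}/2)m_{t-1}$. If $m_{t-1}\le1/(\alpha L^4)$, then $m_t\ge(1+c)m_{t-1}$.

*Proof.* Put $S_t=\sum_{j<t}|A_{tj}|m_j$ and $g_t=m_t-S_t$, so that $m=Pg$. We prove by induction that
$$S_t\le L^8m_{t-1},\qquad g_t\ge L^{-5}m_{t-1}. \tag{15}$$
This implies the first claim, since $m_t\ge(1-C\sqrt\nu)m_{t-1}+g_t$.

Assume (15) before time $t$. For $i<t$, geometric growth and the bound $m_i\le2L^{13}g_i$ give
$$(Um)_i\le CL^5m_i,\qquad (Pm)_i\le2L^{13}m_i. \tag{16}$$
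Below, $\lesssim$ hides a fixed power of $L$.

*The memory term.* Since $P=I+|A|P$, (16) gives $\sum_{j<t}P_{tj}m_j\lesssim S_t$. Applying (16) again,
$$\sum_{j<t}F_{tj}m_j\lesssim(m_{t-1}+S_t)/\alpha .$$
Insert this into the bound on $|A_{tj}|$ from Lemma C.1 and absorb the term in $S_t$. We get $S_t\le CKL^5m_{t-1}\le L^8m_{t-1}$. Since $(1+L^{-5}/2)^{-k}\le1/\alpha$, the same lemma gives
$$\sum_{j<t}A^-_{tj}m_j\le4K\sum_{j<t-k}m_j+\sum_{j<t}F_{tj}m_j\lesssim m_{t-1}/\alpha. \tag{17}$$

*The $\tanh$ term.* For $i<t$, (16) implies
$$|\alpha^{-1}(R\Theta z)_i|\le\gamma m_i. \tag{18}$$
If the labels agree through time $i$, then $|\delta h_i|\le3\gamma m_i$. By Lemma B.1, for $i\le t$,
$$\mathbb P(\text{some disagreement by time }i)\le\varepsilon+CK\sum_{j<i}m_j. \tag{19}$$
Hence $\mathbb E|\delta s_i|/d_i\lesssim m_{i-1}$ for $1\le i\le t$. Also $\mathbb E|\delta s_0|/d_0\le Cm_0$ by (14).

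Equation (10) now gives $\mathbb E|\delta h_t|\le C(|m_t|+m_{t-1})$. Substituting in (13) gives $|m_t|\lesssim m_{t-1}$, and therefore
$$\mathbb E|\Theta_t\delta h_t|\lesssim m_{t-1}/\Lambda. \tag{20}$$

*The label term.* Let $\mathcal G$ be the event that the labels agree through time $\max(0,t-k)$. By (19), $\mathbb P(\mathcal G^c)\le C\eta m_{t-1}$.

On $\mathcal G$, every nonzero label difference in (10) is multiplied by a positive entry of $R$. Induction on $i<t$, using (18), gives $\delta h_i\ge\gamma m_i$ and $\delta s_{i+1}\ge0$. With $a=\gamma m_{t-1}$, we obtain
$$\mathbb E\,\delta s_t\ge2\pi(a)-C\eta m_{t-1},\qquad \pi(a)=\mathbb P(0<h_{t-1}<a\mid y=1).$$

Regularity and Lemma B.1 give $\pi(a)\ge a/4$ for $a\le c/(\alpha L^3)$. Lemma A.2(i) gives $\pi(a)\ge ca$ for $CL/\alpha\le a\le1$. By monotonicity, $\pi(a)\ge ca/L^4$ in between.

Combining these bounds with (13), (17) and (20) yields $g_t\ge cL^{-4}m_{t-1}$, which closes (15). If $m_{t-1}\le1/(\alpha L^4)$, it yields $g_t\ge cm_{t-1}$. ∎

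It follows that $m_T>\eta L$ and $T\le C\log(1/\varepsilon)+CL^6$.

### C.3 Proof of Theorem 5.1

Suppose $m_t\ge\eta L$. Apply Lemma A.2(ii) with $b=0$, where $a_2\ge a_1\ge c$. By (8), the component of $(\lambda_{t+1}+\vartheta)W_{t+1}$ orthogonal to $u$ has norm at most $a_1\sqrt{1-m_t^2}+C\eta$. Its component along $u$ is at least
$$(1-\gamma^2/\Lambda)\big(a_1(1+\gamma^2)m_t-C\eta\big)\ge a_1(1+\gamma^2/2)m_t .$$
Put $\tau_t=\sqrt{1-m_t^2}/m_t$. Since $1/m_t\le1+\tau_t$,
$$\tau_{t+1}\le(1-c)\tau_t+C\eta .$$
Thus $m_t\ge\eta L$ for all $t\ge T$, and $\tau_t\le C\eta$ for $t\ge T+CL$. At these stages, $H(\gamma m_t)\le H(\gamma)+C/\alpha$.

By Proposition 4.1, $\mathcal E^t\to H(\gamma m_t)$ in probability along any deterministic greedy schedule. This proves the bound on $\mathcal E^{*t}_{\rm Hard}$.

For fixed $t$ there are finitely many schedules in $\mathcal L^{t+1}$, and all their empirical slab frequencies converge. With probability tending to one, the rule of Section 5 therefore selects a greedy schedule. This proves the remaining claim. ∎

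## D Proof of Theorem 6.1

Here $\gamma\le1$, and all constants are absolute. We first study the averaging student with offsets $b_t\in[1,2]$:
$$d_t=\|X^*s_t\|,\qquad w_t=X^*s_t/d_t,\qquad s_{t+1}=\operatorname{sign}(h_t+b_t).$$
Since $s_t$ is $\mathcal F_{t-1}$-measurable, $G^*s_t\in V_{t-1}$. Thus (3) and (4) hold with $c_t=s_t$ and this label rule. Nondegeneracy holds because, for $t\ge1$, the label $s_t$ is not $\mathcal F_{t-2}$-measurable while $s_0,\dots,s_{t-1}$ are.

**Monotonicity.** We have $m_0=\gamma\varepsilon/d_0>0$. If the earlier entries of $A$ and $m$ are nonnegative, then $s_t$ is nondecreasing in $\xi$, $y$ and $s_0$. By (4) and induction, all entries of $A$ and $m$ are nonnegative. The coupling of Section C.2 then has $\delta h_t\ge2\gamma m_t$.

Write $m=m_t$, and let $p_t$ be the density of $h_t$. The choice $b_t=b$ gives
$$d_{t+1}(b)\,m_{t+1}(b)\ge2p_t(-b)\,m+\gamma\,\mathbb P(0<h_t+b<2\gamma m\mid y=1).$$

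**Choosing the offset.** Integrate against a fixed Lipschitz probability density $\chi$ supported in $[1,2]$. The right side becomes
$$2m\,\mathbb E\chi(-h_t)+\gamma\int_0^{2\gamma m}\mathbb E[\chi(x-h_t)\mid y=1]\,dx .$$
Since $\|h_t-X_0w_t\|\le\eta$, this is at least $m(I-C\eta)$, where $I=\int\chi\,(a_1+\gamma^2a_2)\,db$.

Both $a_1$ and $a_2$ lie in $[c,1]$, and
$$\|a_1w_t+a_2\gamma^2mu\|^2=(a_1+\gamma^2a_2)^2-(1-m^2)(2a_1a_2\gamma^2+a_2^2\gamma^4).$$
Lemma A.2(ii) therefore gives
$$\int\chi(b)\,d_{t+1}(b)\,db\le I-c\gamma^2(1-m^2)+C\eta .$$
Compare the two integrals. If $\gamma^2(1-m^2)\ge C_1\eta$ for a sufficiently large $C_1$, some $b\in[1,2]$ has $m_{t+1}(b)\ge(1+\eta)m$. Choosing such offsets, we reach in finitely many steps a stage $t$ with $m_t>0$ and
$$1-m_t^2<C_1\Delta/\sqrt\alpha. \tag{21}$$

**Realization by logistic SD.** Fix the bias at $B>0$. Set $\lambda_j=b_jd_j/B$ for $j<t$, and $\lambda_t=B^{-1/2}$. The stationarity condition for (1) gives
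$$\lambda_jW_j=\mathsf X^*s_j+O(B+1/\lambda_j).$$
For $j<t$, the next labels are $\operatorname{sign}(\lambda_j\mathsf XW_j/d_j+b_j)$. Each $h_j$ has a density. By Lemma A.1 and induction, the normalized iterates converge to the averaging iterates as $N\to\infty$ and then $B\to0$.

At the last stage, the offset $B/\|W_t\|$ tends to zero, so the error tends to $H(\gamma m_t)$. Since (21) is strict, the claimed bound holds for all sufficiently small $B$. ∎
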